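# Limits on the Step Size of Stochastic Power Control in Large Planar Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Standard stochastic power control (PC) with a small fixed step size α keeps the powers of a given feasible network near their optimal values. This paper determines how far that guarantee can be made uniform in the size and the load of the network. We study the matched filter algorithm with one binary symbol per update and with steps small enough to keep the powers nonnegative.

Consider a wrap-around square grid of $K$ identical cells, with one co-channel user per cell, path loss exponent $\eta>3$, and feasibility margin $\delta\le 1/2$. The largest step size that keeps the mean square powers bounded is of exact order $1/\Gamma$, where $\Gamma=g+1/(K\delta)$. As $\delta\to0$, the term $g$ is of order $1$ for $\eta<4$, $\ln\ln(1/\delta)$ for $\eta=4$, and $\ln(1/\delta)$ for $\eta>4$. When $\alpha\Gamma$ is large, each user's long-run power is, with high probability, a small fraction of its optimal value, although its mean converges to that value.

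Among networks with nonnegative signature correlations, no reciprocal network with the same decay of interference is stable at steps of larger order than $1/\Gamma$. No network at all is stable at steps of larger order than $K\delta$. For $\eta\ge4$, we construct a nonreciprocal layout that is stable at steps of order $\min(1,K\delta)$. It is obtained by mirroring the user positions in selected rows of the grid, which changes neither the margin nor the optimal powers.

**Index Terms**—Lower bounds, multiplicative noise, path loss, stochastic approximation, stochastic power control.

## I. INTRODUCTION

A distributed power control (PC) algorithm lets each transmitter find, from local measurements, the least power that meets its signal-to-interference ratio (SIR) target. When the interference is known exactly, convergence follows from [2], [3]. Algorithms driven by noisy receiver outputs were introduced in [4] and extended in [5].

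Luo, Ulukus, and Ephremides [1] placed these algorithms in a common framework. Building on [6], they gave two guarantees for a sufficiently small fixed step size. The second moments of the powers stay bounded [1, Theorem 3], and the probability of a given deviation from the optimum is asymptotically at most a constant times the step size [1, Theorem 4]. They illustrated these results on a square grid of base stations with path loss exponent four.

The admissible step and the constants in these guarantees depend on the network. The same is true of the fixed step error bounds in [4] and of general stochastic approximation results such as [7]. This dependence matters, because the "growing condition" of [1] allows the estimation noise to increase with the powers. Errors can then amplify themselves, and the drift that removes them is weak near the feasibility boundary. On the other hand, a large network spreads each error over many cells. The cited results do not say which effect prevails.

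In this paper, we answer this question for the matched filter algorithm of [4] and [1, Section IV-B], in the model of Section II. There are four results.

1. On a translation-invariant grid with path loss exponent $\eta>3$, we find the largest stable step size, and the mean square error at smaller steps, up to constants independent of size and load. In large networks, a step size independent of the load exists if and only if $\eta<4$.
2. On the same grid, steps well above this threshold destroy concentration in probability. The limit therefore applies to both guarantees of [1].
3. Irregular gains cannot improve the order of the threshold if they are reciprocal and decay at the same rate. A weaker limit holds for arbitrary gains.
4. For $\eta\ge4$, an explicit nonreciprocal placement of the users attains the weaker limit.

The closest earlier work on large networks is [8], which relates deterministic PC in random networks to the Anderson model. Dimension-dependent limits for feedback systems with additive noise are given in [9].

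Our methods draw on linear particle systems and directed polymers. There, second moments are governed by the meetings of two random walks [10], [11], [14]. Normalized partition functions vanish in dimension two [12], and long jumps can prevent this [13]. Spatially correlated noise is studied in [15]. We borrow the second moment method from this literature, and the martingale argument for Theorem 2 is modeled on [12]. Those theorems do not apply directly, since the PC recursion is nonlinear in the powers. Its noise consists of terms $\sqrt{p_jp_k}\,b_jb_k$ shared among receivers.

The example in Section IV uses the fact that a layered drift speeds up dispersion [16], [17]. Its proof uses a cross-term argument of the kind known as hypocoercivity [18]. To our knowledge, the step size laws below and their dependence on reciprocity are new.

Section II describes the model. Section III presents the limits on the step size, and Section IV gives the example. Section V concludes the paper. The proofs are in the appendices.

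## II. SYSTEM MODEL

### A. Stochastic PC With Matched Filter Receivers

We use the synchronous uplink model of [1], with $K$ users assigned to distinct base stations and a common SIR target $\gamma$. Let $h_{ij}$ be the gain from user $j$ to the base station of user $i$, and let $\boldsymbol s_i$ be the unit signature of user $i$.

We assume throughout that $\boldsymbol s_i^T\boldsymbol s_j\ge0$. The main case is a common signature, which arises when one set of orthogonal signatures is reused in every cell. Put
$$a_{ij}=\sqrt{h_{ij}/h_{ii}}\;\boldsymbol s_i^T\boldsymbol s_j ,$$
so that $a_{ii}=1$. The matched filter output, divided by $\sqrt{h_{ii}}$, is
$$y_i(n)=\sum_j a_{ij}\sqrt{p_j(n)}\,b_j(n)+\nu_i(n). \tag{1}$$
The symbols $b_j(n)$ are equiprobable signs, and $\nu_i(n)$ is zero-mean Gaussian with variance $\sigma_i^2=\sigma^2/h_{ii}>0$. All these variables are independent.

The algorithm in [1, (4) and (34)] is
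$$p_i(n+1)=(1-\alpha-\alpha\gamma)\,p_i(n)+\alpha\gamma\,y_i(n)^2, \tag{2}$$
started from any deterministic $\boldsymbol p(0)\ge\boldsymbol0$. Define $F_{ij}=\gamma a_{ij}^2$ for $i\ne j$, $F_{ii}=0$, and $d_i=\gamma\sigma_i^2$. The *feasibility margin* is $\delta=1-\rho(\boldsymbol F)$, where $\rho$ denotes the spectral radius. We always assume
$$0<\delta\le\frac12,\qquad 0<\alpha\le\frac1{2(1+\gamma)}. \tag{3}$$
The second condition keeps the powers nonnegative. The optimal power vector is $\boldsymbol p^*=(\boldsymbol I-\boldsymbol F)^{-1}\boldsymbol d$, where $\boldsymbol I$ is the identity matrix.

With $\boldsymbol Q=(1-\alpha)\boldsymbol I+\alpha\boldsymbol F$, the algorithm reads
$$\boldsymbol p(n+1)=\boldsymbol Q\boldsymbol p(n)+\alpha\boldsymbol d+\alpha\boldsymbol\xi(n), \tag{4}$$
where $\xi_i(n)=\gamma\big(y_i(n)^2-E_n[y_i(n)^2]\big)$. A subscript $n$ on $E$, $P$, Var, or Cov denotes conditioning on all symbols and noises before time $n$. We also write
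$$q=1-\alpha\delta,\qquad \beta=\frac{\alpha(1-\delta)}{q}\in[\alpha/2,\alpha].$$

*Definition 1:* The algorithm is *stable* if $\sup_nE\|\boldsymbol p(n)\|^2<\infty$. It is *unstable* if $E\|\boldsymbol p(n)\|^2\to\infty$.

### B. Grid Networks

Place the base stations at the integer points $\mathbb T=(\mathbb Z/L\mathbb Z)^2$ of a square of side $L\ge3$ with opposite edges identified. Thus $K=L^2$. Let $|z|$ denote the distance from $z$ to the origin on this torus.

Fix an offset $\lambda\in(0,1/2)$ and an exponent $\eta>3$. A *layout* assigns a sign $\omega(y)$ to each row $y$. The user of cell $j=(j_1,j_2)$ is located at $j+(\lambda\omega(j_2),0)$. All users have the same signature, and each gain equals the distance raised to the power $-\eta$. The layout $\omega\equiv1$ is called *aligned*.

For every layout,
$$F_{ij}=f\big(\omega(j_2)(j_1-i_1),\,j_2-i_2\big), \tag{5}$$
where $f(0)=0$ and $f(z)=\gamma\lambda^\eta|z+(\lambda,0)|^{-\eta}$ for $z\ne0$. Every row and every column of $\boldsymbol F$ therefore sums to $\sum_zf(z)=1-\delta$. The margin is set by the choice of $\gamma$. Neither the margin nor the optimal power $p_i^*=\gamma\sigma_i^2/\delta$, which is the same for all users, depends on the layout.

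On grid networks we use the relative powers $x_i=p_i/p_i^*$. They obey (1), (2), and (4) with $\sigma_i^2$ replaced by $\delta/\gamma$ and $d_i$ by $\delta$. We keep the symbols $y_i$ and $\xi_i$ for the rescaled quantities.

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\eta$ and $\lambda$. We write $U\asymp V$ when $cV\le U\le CV$. By (3), on grid networks $\gamma\asymp1$ and $f(z)\asymp|z|^{-\eta}$ for $z\neq0$. Finally, define
$$\Gamma=g_\eta(\delta)+\frac1{K\delta},\qquad 
g_\eta(\delta)=\begin{cases}1,&3<\eta<4,\\ \ln\ln(8/\delta),&\eta=4,\\ \ln(8/\delta),&\eta>4.\end{cases} \tag{6}$$

## III. LIMITS ON THE STEP SIZE

### A. Two Tests for Stability

We begin with a test for instability that applies to every network of Section II-A. Let $\mathcal T$ act on $K\times K$ matrices by
$$\mathcal T\boldsymbol M=\boldsymbol Q\boldsymbol M\boldsymbol Q^T+2\gamma\alpha^2\,\mathrm{Diag}(\boldsymbol F\boldsymbol M+\boldsymbol M\boldsymbol F^T), \tag{7}$$
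where Diag sets the off-diagonal entries to zero. As a $K^2\times K^2$ matrix, $\mathcal T$ is nonnegative.

*Lemma 1:* For all users $i$ and $l$,
$$\mathrm{Cov}_n(\xi_i,\xi_l)\ge0,\qquad \mathrm{Var}_n(\xi_i)\ge4\gamma\,p_i\,(\boldsymbol F\boldsymbol p)_i , \tag{8}$$
with all quantities taken at time $n$. If $\rho(\mathcal T)\ge1$, the algorithm is unstable.

The test for stability measures how quickly an error is spread over the network. Define
$$G=\max_i\ \alpha\sum_{s\ge0}\sum_j\big((\boldsymbol Q^s)_{ij}\big)^2 . \tag{9}$$

*Lemma 2:* On a grid network with any layout, if $\alpha G\le c$, the algorithm is stable and
$$\limsup_{n\to\infty}\ \max_iE(x_i(n)-1)^2\le C\alpha G .$$

Both lemmas are proved in Appendix A.

### B. Mean Square Stability on the Aligned Grid

*Theorem 1:* Consider the aligned grid with $\eta>3$, under (3).

a) If $\alpha\Gamma\le c$, the algorithm is stable, and every user satisfies
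$$c\,\alpha\Gamma\le\liminf_{n\to\infty}E(x_i(n)-1)^2\le\limsup_{n\to\infty}E(x_i(n)-1)^2\le C\alpha\Gamma . \tag{10}$$

b) If $\alpha\Gamma\ge C$, the algorithm is unstable.

The proof is in Appendix B.

The supremum of the stable steps allowed by (3) is thus of order $1/\Gamma$. In a small network it is of order $K\delta$. Once $K\ge1/\delta$, it is of order $1/g_\eta(\delta)$, and adding cells no longer changes its order.

The theorem also limits the speed of adaptation. By (4), the mean error in the total power decays exactly as $(1-\alpha\delta)^n$. The shortest time constant compatible with stability is therefore of order
$$\frac{g_\eta(\delta)}{\delta}+\frac1{K\delta^2}$$
symbols.

### C. Loss of Concentration in Probability

Large second moments can be caused by rare events. Theorem 1 therefore leaves open whether the bound in probability of [1, Theorem 4] survives at much larger steps. It does not.

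*Theorem 2:* Consider the aligned grid with $\eta>3$, under (3). For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$, depending only on $\epsilon$, $\eta$, and $\lambda$, such that $\alpha\Gamma\ge C_\epsilon$ implies
$$\limsup_{n\to\infty}P\big(p_i(n)\ge\epsilon p_i^*\big)\le\epsilon\qquad\text{for every }i. \tag{11}$$
At the same time, $E[p_i(n)]\to p_i^*$.

The proof is in Appendix C.

To compare with [1], suppose that a bound
$$\limsup_{n\to\infty}P\big(|p_i(n)-p_i^*|\ge p_i^*/2\big)\le K_8\,\alpha \tag{12}$$
holds for all $\alpha\le\alpha^*$, with $\alpha^*$ in the range (3). By Theorem 1 and Chebyshev's inequality, one may take $\alpha^*=c/\Gamma$ and $K_8=C\Gamma$. By Theorem 2 with $\epsilon=1/2$, every valid pair satisfies $\max(K_8,1/\alpha^*)\ge c\Gamma$. Hence one pair of constants serves all aligned grids with $K\delta\ge1$ if and only if $\eta<4$.

In [1], powers that settle far below the optimum are exhibited for a biased estimator. Theorem 2 shows that an unbiased estimator with a fixed step can produce low typical powers too. The theorem concerns the powers only. It does not assert a comparable loss in SIR, since the interferers of a user may be weak at the same time.

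### D. Networks Without Translation Symmetry

The next theorem shows that these limits do not come from the regularity of the grid.

*Theorem 3:* Consider any network of Section II-A, under (3).

a) If $\gamma\alpha\ge6K\delta$, the algorithm is unstable.

b) Suppose that the users are indexed by $\mathbb T$, that the gains are reciprocal ($h_{ij}=h_{ji}$), and that
$$\sqrt{F_{ij}F_{ji}}\le B\,|i-j|^{-\eta}\qquad(i\ne j) \tag{13}$$
for some $\eta>3$. There is a constant $C$, depending only on $B$ and $\eta$, such that the algorithm is unstable whenever $\gamma\alpha\Gamma\ge C$.

The proof is in Appendix D. Part b) requires no lower bound on the gains and no homogeneity.

## IV. A LAYOUT THAT ATTAINS THE LARGEST STEP SIZE

Fix $\eta\ge4$ and targets $\gamma\asymp1$. Theorem 3 leaves a gap between reciprocal networks, whose stable steps are at most of order $1/\Gamma$, and general networks, whose stable steps are at most of order $\min(1,K\delta)$. We now show that the larger order is attained.

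A user displaced to the right of its base station interferes more with the cell on its right than with the cell on its left. Power errors therefore drift along the rows. In the aligned layout all rows drift together, which does not help to spread an error. If bands of rows drift in opposite directions, on every scale and in every part of the network, the error is pulled apart.

For integers $r\ge4$ and $0\le y<L$, define
$$\omega_r(y)=\begin{cases}-1,&4^r\le (y\bmod 8^r)<2\cdot4^r,\\ +1,&\text{otherwise,}\end{cases}
\qquad \omega(y)=\prod_{r\ge4}\omega_r(y). \tag{14}$$
For each $y$, only finitely many factors differ from one.

*Theorem 4:* Consider the grid with layout (14) and $\eta\ge4$, under (3). If $\alpha\le c\min(1,K\delta)$, the algorithm is stable and
$$\limsup_{n\to\infty}\ \max_iE(x_i(n)-1)^2\le C\alpha\Big(1+\frac1{K\delta}\Big). \tag{15}$$

The proof is in Appendix E. By Theorem 3a) and (3), the range of steps is optimal up to a constant.

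The layout (14) and the aligned layout have the same base stations, direct gains, feasible targets, and optimal powers. Fix a small $\alpha$, and let $\delta\to0$ with $K\ge1/\delta$. With layout (14), the long-run relative mean square error stays $O(\alpha)$. With the aligned layout, the second moments diverge, and the long-run relative power of each user tends to zero in probability.

## V. CONCLUSION

For the matched filter algorithm on aligned grids with $\eta>3$, the fixed step guarantees of [1] hold up to steps of order $1/\Gamma$ and no further. Path loss exponent four is the critical value. With nonnegative signature correlations, reciprocal networks with the same decay obey the same limit on stability. For $\eta\ge4$, a layered placement of the users removes the logarithmic factors.

The results concern orders of magnitude, and the constants have not been optimized. At $\eta=4$ the restriction tightens very slowly with the load, so there is no conflict with the simulations in [1]. We have not treated signature correlations of both signs, several interfering users at one base station, or peak power limits.

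## APPENDIX A
## PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1:* By (1),
$$\frac{\xi_i}{\gamma}=2\sum_{j<k}a_{ij}a_{ik}\sqrt{p_jp_k}\,b_jb_k+2\nu_i\sum_ja_{ij}\sqrt{p_j}\,b_j+\nu_i^2-\sigma_i^2 .$$
The variables $b_jb_k$, $\nu_ib_j$, and $\nu_i^2-\sigma_i^2$ are mutually uncorrelated. Hence
$$\frac{\mathrm{Cov}_n(\xi_i,\xi_l)}{\gamma^2}=4\sum_{j<k}a_{ij}a_{ik}a_{lj}a_{lk}\,p_jp_k+1_{\{i=l\}}\Big(4\sigma_i^2\sum_ja_{ij}^2p_j+2\sigma_i^4\Big). \tag{16}$$
Every term is nonnegative. For $i=l$, keeping only the pairs that contain $i$ gives the second inequality in (8).

Let $\boldsymbol M(n)=E[\boldsymbol p(n)\boldsymbol p(n)^T]$. By (4) and (8), entrywise,
$$\boldsymbol M(n+1)\ge\mathcal T\boldsymbol M(n)+\alpha^2\boldsymbol d\boldsymbol d^T.$$
Thus $\boldsymbol M(n)\ge\alpha^2\sum_{s<n}\mathcal T^s(\boldsymbol d\boldsymbol d^T)$. These sums are nondecreasing in $n$. Since $\boldsymbol d\boldsymbol d^T$ is strictly positive, they can be bounded only if $\mathcal T^s\to0$, that is, only if $\rho(\mathcal T)<1$. Every entry of $\boldsymbol M(n)$ is at most $E\|\boldsymbol p(n)\|^2$, and the claim follows. □

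*Proof of Lemma 2:* Put $e_n=\max_iE(x_i(n)-1)^2$, so that $E[x_j(n)x_k(n)]\le2(1+e_n)$. Let $\boldsymbol A=(a_{ij})$. By (16), for every vector $\boldsymbol w\ge\boldsymbol0$,
$$E(\boldsymbol w^T\boldsymbol\xi(n))^2\le C(1+e_n)\Big(\sum_{i,l}w_iw_l\big((\boldsymbol A\boldsymbol A^T)_{il}\big)^2+\|\boldsymbol w\|^2\Big).$$
We have $a_{ij}\le C\bar a(i-j)$ with $\bar a(z)=(1+|z|)^{-\eta/2}$. Young's convolution inequality gives
$$\sum_l\big((\boldsymbol A\boldsymbol A^T)_{il}\big)^2\le C\|\bar a*\bar a\|_2^2\le C\|\bar a\|_{4/3}^4\le C,$$
where the last step uses $\eta>3$. Since $w_iw_l\le(w_i^2+w_l^2)/2$, it follows that
$$E(\boldsymbol w^T\boldsymbol\xi(n))^2\le C(1+e_n)\|\boldsymbol w\|^2 .$$

Iterating (4) gives
$$\boldsymbol x(n)-\boldsymbol1=\boldsymbol Q^n(\boldsymbol x(0)-\boldsymbol1)+\alpha\sum_{s<n}\boldsymbol Q^s\boldsymbol\xi(n-1-s). \tag{17}$$
The terms on the right are orthogonal, and the rows of $\boldsymbol Q$ sum to $q$. Therefore
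$$E(x_i(n)-1)^2\le q^{2n}e_0+C\alpha^2\sum_{s<n}(1+e_{n-1-s})\sum_j\big((\boldsymbol Q^s)_{ij}\big)^2 .$$
If $C\alpha G\le1/2$, induction gives $e_n\le2e_0+1$. Then $\bar e=\limsup_n e_n$ satisfies $\bar e\le C\alpha G(1+\bar e)$, so $\bar e\le2C\alpha G$. □

## APPENDIX B
## PROOF OF THEOREM 1

Frequencies $\theta$ range over $(2\pi/L)\mathbb Z^2\cap(-\pi,\pi]^2$.

*Lemma 3:* Let $f(z)\asymp|z|^{-\eta}$ on $\mathbb T\setminus\{0\}$, and put $\varphi(\theta)=\sum_zf(z)(1-\cos\theta\cdot z)$. Then
$$\frac1K\sum_\theta\frac1{\delta+\varphi(\theta)}\asymp\Gamma .$$

*Proof:* For $\theta\ne0$, let $R=\max(1,1/|\theta|)$, which is less than $L/2$. When $|z|\le R$, we have $|\theta\cdot z|\le\pi$, so $1-\cos\theta\cdot z\asymp(\theta\cdot z)^2$. By symmetry under quarter turns, these points contribute an amount of order $|\theta|^2\sum_{0<|z|\le R}|z|^{2-\eta}$. The other points contribute at most $CR^{2-\eta}$, which is of no larger order. Thus $\varphi(\theta)\asymp\varphi_\eta(|\theta|)$, where
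$$\varphi_\eta(t)=t^{\eta-2}\ \ (\eta<4),\qquad t^2\ln(8/t)\ \ (\eta=4),\qquad t^2\ \ (\eta>4).$$

The function $\varphi_\eta(|\cdot|)$ varies by a bounded factor on the square of side $2\pi/L$ around each nonzero frequency. We may therefore compare the sum with an integral. The zero frequency contributes $1/(K\delta)$ to the sum, and its square contributes at most $C/(K\delta)$ to the integral. The sum is consequently of order
$$\frac1{K\delta}+\int_0^1\frac{t\,dt}{\delta+\varphi_\eta(t)} .$$
The range $t\le\sqrt\delta$ contributes at most $1/2$. The remaining range contributes an amount of order $\int_{\sqrt\delta}^1t\,dt/\varphi_\eta(t)\asymp g_\eta(\delta)$. □

*Proof of Theorem 1:* In the aligned layout, $\boldsymbol F$ and $\boldsymbol Q$ are convolutions. Their symbols satisfy $\hat Q=1-\alpha+\alpha\hat F$, $|\hat F|\le1$, and $1-\mathrm{Re}\,\hat F=\delta+\varphi$. Expanding $|\hat Q|^2$ and using $\alpha\le1/2$ gives
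$$\alpha(\delta+\varphi)\le1-|\hat Q|^2\le2\alpha(\delta+\varphi). \tag{18}$$
By Parseval's identity and Lemma 3,
$$G=\frac1K\sum_\theta\frac{\alpha}{1-|\hat Q(\theta)|^2}\asymp\Gamma .$$
Lemma 2 now gives stability and the upper bound in (10).

By (8) and (17), the relative powers have nonnegative covariances, and their means tend to one. Hence $\liminf_nE[x_j(n)(\boldsymbol F\boldsymbol x(n))_j]\ge1-\delta$. Using (8) and (17) once more,
$$\liminf_n\mathrm{Var}(x_i(n))\ge4\gamma(1-\delta)\,\alpha G .$$
This proves part a).

For part b), let $\boldsymbol N=\sum_{s\ge0}\boldsymbol Q^s(\boldsymbol Q^T)^s$. It is nonnegative, and $\boldsymbol Q\boldsymbol N\boldsymbol Q^T=\boldsymbol N-\boldsymbol I$. The diagonal of $\boldsymbol F\boldsymbol N$ is constant, and (18) gives
$$\alpha(\boldsymbol F\boldsymbol N)_{ii}=G-\frac1K\sum_\theta\frac{\alpha(\delta+\varphi)}{1-|\hat Q|^2}\ge G-1 .$$
Thus $\mathcal T\boldsymbol N\ge\boldsymbol N+\big(4\gamma\alpha(G-1)-1\big)\boldsymbol I$ entrywise. If $\alpha\Gamma$ exceeds a large enough constant, then $\mathcal T\boldsymbol N\ge\boldsymbol N$. This implies $\rho(\mathcal T)\ge1$, and Lemma 1 applies. □

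## APPENDIX C
## PROOF OF THEOREM 2

Convergence of the mean follows from (17). Suppose that $P(x_i(n)\ge\epsilon)\ge\epsilon$ for arbitrarily large $n$. We show that $\alpha\Gamma$ is then bounded by a constant depending only on $\epsilon$, $\eta$, and $\lambda$.

Fix such an $n$, so large that $E[x_j(t)]\le2$ for all $j$ and all $t\ge n-3/(\alpha\delta)$. All times used below lie in this range. Let $\boldsymbol w_s$ be row $i$ of $\boldsymbol Q^s$, and consider the nonnegative martingale
$$Z_t=E_t[x_i(n)]=\boldsymbol w_{n-t}\cdot\boldsymbol x(t)+1-q^{n-t},\qquad t\le n .$$
With $s=n-t-1$, its increment is $\Delta_t=Z_{t+1}-Z_t=\alpha\,\boldsymbol w_s\cdot\boldsymbol\xi(t)$.

Jensen's inequality gives $E\min(Z_t,1)\ge E\min(Z_n,1)\ge\epsilon^2$. With $\zeta=\epsilon^2/2$, we obtain
$$P(Z_t\ge\zeta)\ge\zeta,\qquad E[Z_t]\le2 . \tag{19}$$

*Step 1: A lower bound on the conditional variance.* Let $m=\lceil1/\alpha\rceil$. By (3) and $\gamma\le C$, we have $(1-\alpha-\alpha\gamma)^m\ge c$. Thus (2) gives
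$$x_j(t')\ge c\,x_j(t-m)\qquad\text{for }t-m\le t'\le t .$$

Let $k=j+(1,0)$, and let $U_j$ be the fraction of the times $t'\in[t-m,t)$ at which $y_k(t')^2\ge a_{kj}^2x_j(t')$. This inequality holds whenever $b_j(t')$ has the same sign as the sum of the other terms in $y_k(t')$. Therefore $E_{t-m}[U_j]\ge1/2$.

By (2), $x_k(t)\ge c\alpha\sum_{t'=t-m}^{t-1}y_k(t')^2\ge c\,U_jx_j(t-m)$. Since $F_{jk}\ge c$ and $U_j\le1$,
$$x_j(t)\,(\boldsymbol F\boldsymbol x(t))_j\ge c\,U_j^2\,x_j(t-m)^2 .$$

For a deterministic set $\mathcal B_s\subseteq\mathbb T$, define
$$S=\sum_{j\in\mathcal B_s}w_s(j)\,x_j(t-m),\qquad Y=\sum_{j\in\mathcal B_s}w_s(j)\,U_j\,x_j(t-m).$$
By (8) and the Cauchy–Schwarz inequality,
$$E_t[\Delta_t^2]\ge c\alpha^2Y^2/|\mathcal B_s| . \tag{20}$$
Moreover, $0\le Y\le S$ and $E_{t-m}[Y]\ge S/2$. Hence
$$P_{t-m}(Y\ge S/4)\ge1/3 . \tag{21}$$

*Step 2: Choice of $\mathcal B_s$.* Let $T\ge3$ be a constant to be chosen. We consider only those $s$ for which $\tau=\alpha s$ lies in $[T,1/(T\delta)]$. For these, $1-q^{s+m+1}\le3/T$.

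Write $\boldsymbol Q=q\boldsymbol\Pi$, where
$$\boldsymbol\Pi=(1-\beta)\boldsymbol I+\beta\boldsymbol F/(1-\delta) \tag{22}$$
is a stochastic matrix. The number of jumps of this walk in $s$ steps is binomial with parameters $s$ and $\beta$. That law is unimodal, with largest mass at most $C/\sqrt{\beta s}$. Its $\ell^1$ distance from its unit shift is therefore at most $C/\sqrt{\beta s}$. It follows that corresponding rows of $\boldsymbol\Pi^{s'}$ and $\boldsymbol\Pi^{s'+1}$ are within $C\beta/\sqrt\tau$ in $\ell^1$, for all $s'\ge s$. Summing over $m+1$ steps gives
$$\|\boldsymbol w_{s+m+1}-\boldsymbol w_s\|_1\le CT^{-1/2}. \tag{23}$$

If $\eta<4$, take $\mathcal B_s=\mathbb T$ and put $V(\tau)=\infty$. Otherwise put $V(\tau)=\tau\ln\tau$ for $\eta=4$, and $V(\tau)=\tau$ for $\eta>4$.

In the last two cases, lift the jumps of the walk to shortest representatives in $\mathbb Z^2$. The probability of a jump longer than $\tau$ within $s$ steps is at most $C\tau^{3-\eta}\le C/T$. The sum of the other jumps has variance at most $CV(\tau)$. Let $\mathcal B_s$ be the image in $\mathbb T$ of the ball of radius $\sqrt{TV(\tau)}$ around the mean position of this truncated walk. By Chebyshev's inequality, in all cases,
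$$\sum_{j\notin\mathcal B_s}w_s(j)\le C/T,\qquad|\mathcal B_s|\le\min\big(K,\,CTV(\tau)\big). \tag{24}$$

Since $Z_{t-m}=\boldsymbol w_{s+m+1}\cdot\boldsymbol x(t-m)+1-q^{s+m+1}$, the bounds (23) and (24) give $E|Z_{t-m}-S|\le CT^{-1/2}$. Choose $T$ so that this is at most $\zeta^2/4$. By (19) and Markov's inequality, $P(S\ge\zeta/2)\ge\zeta/2$. Then (21) gives $P(Y\ge\zeta/8)\ge\zeta/6$. Since $P(Z_t>24/\zeta)\le\zeta/12$,
$$P\big(Y\ge\zeta/8,\ Z_t\le24/\zeta\big)\ge\zeta/12 . \tag{25}$$

*Step 3: Summation over time.* Bonami's lemma [20, Chapter 9] states that a polynomial $W$ of degree at most two in independent equiprobable signs satisfies $E[W^4]\le81(E[W^2])^2$. It extends to polynomials in independent signs and Gaussians, by approximating each Gaussian with a normalized sum of signs. It therefore applies conditionally to $\Delta_t$, and the Paley–Zygmund inequality gives
$$P_t\big(\Delta_t^2\ge E_t[\Delta_t^2]/2\big)\ge1/324 .$$

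Now $e^{-z}-1+z\ge\min(z^2,1)/3$ for all real $z$, and $E_t[\Delta_t]=0$. Hence
$$E_t[e^{-Z_{t+1}}]-e^{-Z_t}\ge c\,e^{-Z_t}\min\big(E_t[\Delta_t^2],1\big).$$
The sequence $E[e^{-Z_t}]$ is nondecreasing and lies in $[0,1]$. By (20) and (25), it increases by at least $c_\epsilon\alpha^2/|\mathcal B_s|$ at each time considered in Step 2.

If $1/(T\delta)\le T+1$, then $\Gamma$ is already bounded in terms of $T$. Otherwise, summing the increases and using (24) gives
$$1\ge c_\epsilon\,\alpha\int_{T+1}^{1/(T\delta)}\Big(\frac1K+\frac1{V(\tau)}\Big)d\tau\ge c'_\epsilon\,\alpha\,(\Gamma-C'_\epsilon).$$
In both cases $\alpha\Gamma$ is bounded as claimed. □

## APPENDIX D
## PROOF OF THEOREM 3

Index the rows and columns of $\mathcal T$ by pairs of users. By (7), $\mathcal T$ agrees with $\boldsymbol Q\otimes\boldsymbol Q$ except in the entries with row $(j,j)$ and column $(j',j)$ or $(j,j')$, where $j'\ne j$. Those entries equal $\alpha(1-\alpha)F_{jj'}$ in $\boldsymbol Q\otimes\boldsymbol Q$. In $\mathcal T$ they are multiplied by
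$$\kappa=1+\frac{2\gamma\alpha}{1-\alpha}\ge1+2\gamma\alpha .$$
By Lemma 1, it suffices in both parts to show that $\rho(\mathcal T)\ge1$.

*Proof of a):* We may assume that $\boldsymbol F$ is irreducible. Otherwise, pass to an irreducible principal submatrix with the same spectral radius; this can only decrease $K$ and $\rho(\mathcal T)$.

Let $\boldsymbol r>\boldsymbol0$ satisfy $\boldsymbol Q\boldsymbol r=q\boldsymbol r$. The matrix with entries $Q_{jk}r_k/(qr_j)$ is stochastic and has diagonal $1-\beta$. Let $\pi$ be its stationary law. Run two independent stationary copies of this chain. Let $N_n$ count the steps, among the first $n$, at which the copies start together and exactly one of them moves. Then
$$E[N_n]=2n\beta(1-\beta)\sum_j\pi_j^2\ge\frac{n\alpha}{2K}.$$

Expanding $\mathcal T^n$ over paths and applying Jensen's inequality gives
$$\sum_{j,k}\frac{\pi_j\pi_k}{r_jr_k}\big(\mathcal T^n(\boldsymbol r\boldsymbol r^T)\big)_{jk}=q^{2n}E[\kappa^{N_n}]\ge q^{2n}\kappa^{n\alpha/(2K)} .$$
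By (3), $\ln\kappa\ge\gamma\alpha$ and $\ln q\ge-4\alpha\delta/3$. Therefore
$$\ln\rho(\mathcal T)\ge\alpha\Big(\frac{\gamma\alpha}{2K}-\frac{8\delta}3\Big),$$
which is positive when $\gamma\alpha\ge6K\delta$. □

*Proof of b):* Constants here depend only on $B$ and $\eta$. Conjugation by $\mathrm{diag}(\sqrt{h_{ii}})$ turns $\boldsymbol F$ into the symmetric matrix with entries $\sqrt{F_{ij}F_{ji}}$. It changes $\mathcal T$ by a similarity, so we may assume that $\boldsymbol F$ is symmetric.

Let $\mathcal S$ be the symmetric matrix with entries $\mathcal S_{ab}=\sqrt{\mathcal T_{ab}\mathcal T_{ba}}$. The Cauchy–Schwarz inequality over paths gives $(\mathcal S^n)_{ab}\le\sqrt{(\mathcal T^n)_{ab}(\mathcal T^n)_{ba}}$. Hence $\rho(\mathcal S)\le\rho(\mathcal T)$, a case of Kingman's inequality [19]. It suffices to find $\psi\ne0$ with $\langle\psi,\mathcal S\psi\rangle\ge\|\psi\|^2$.

For a function $\chi$ on $\mathbb T$, put
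$$\mathcal D(\chi)=\sum_z\sum_{v\ne0}|v|^{-\eta}\big(\chi(z+v)-\chi(z)\big)^2 .$$
Take $f(v)=|v|^{-\eta}$ in Lemma 3. Let $\chi$ be the real even function with $\chi(0)=1$ whose Fourier transform is proportional to $1/(\delta+\varphi)$. By Parseval's identity,
$$\delta\|\chi\|^2+\tfrac12\mathcal D(\chi)=\Big(\frac1K\sum_\theta\frac1{\delta+\varphi(\theta)}\Big)^{-1}\le\frac C\Gamma . \tag{26}$$

Let $\boldsymbol r\ge\boldsymbol0$ be a Perron vector of $\boldsymbol F$. Set $m_4=\sum_jr_j^4$ and $\psi_{jk}=r_jr_k\chi(j-k)$. By Hölder's inequality, for every $z$,
$$\sum_jr_j^2r_{j+z}^2\le m_4,\qquad\sum_jr_j^3r_{j+z}\le m_4 . \tag{27}$$
Since $\boldsymbol Q$ is symmetric and $\boldsymbol Q\boldsymbol r=q\boldsymbol r$,
$$\langle\psi,(\boldsymbol Q\otimes\boldsymbol Q)\psi\rangle=q^2\|\psi\|^2-\frac12\sum_{j,k,j',k'}Q_{jj'}Q_{kk'}\,r_jr_kr_{j'}r_{k'}\big(\chi(j-k)-\chi(j'-k')\big)^2 .$$

In the last sum, use $r_jr_kr_{j'}r_{k'}\le(r_j^2r_k^2+r_{j'}^2r_{k'}^2)/2$. Also bound $Q_{jj'}$ by $\bar Q(j'-j)$, where $\bar Q(0)=1$ and $\bar Q(v)=\alpha B|v|^{-\eta}$ for $v\neq0$. By (27), the sum is at most
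$$m_4\sum_{z,v,v'}\bar Q(v)\bar Q(v')\big(\chi(z+v-v')-\chi(z)\big)^2\le C\alpha\,m_4\,\mathcal D(\chi).$$
Here we split the difference at $z+v$ and used $\sum_v\bar Q(v)\le C$. In addition, $(1-q^2)\|\psi\|^2\le2\alpha\delta\,m_4\|\chi\|^2$. Thus, by (26),
$$\langle\psi,(\boldsymbol Q\otimes\boldsymbol Q)\psi\rangle\ge\|\psi\|^2-C\alpha m_4/\Gamma . \tag{28}$$

The remaining part of the quadratic form is
$$\langle\psi,(\mathcal S-\boldsymbol Q\otimes\boldsymbol Q)\psi\rangle=4(\sqrt\kappa-1)\,\alpha(1-\alpha)\sum_{j,j'}F_{jj'}r_j^3r_{j'}\,\chi(j-j'). \tag{29}$$
With $\chi$ replaced by one, the sum equals $(1-\delta)m_4$. By (13), (27), and the Cauchy–Schwarz inequality, this replacement changes the sum by at most
$$Bm_4\sum_{v\ne0}|v|^{-\eta}|\chi(v)-\chi(0)|\le Cm_4\mathcal D(\chi)^{1/2}\le Cm_4\Gamma^{-1/2}.$$
Since $\gamma\alpha\le1/2$, a large value of $\gamma\alpha\Gamma$ forces $\Gamma$ to be large. The sum in (29) is then at least $m_4/4$. Also, $\sqrt\kappa-1\ge\gamma\alpha/2$. Adding (28) and (29) gives
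$$\langle\psi,\mathcal S\psi\rangle-\|\psi\|^2\ge\alpha m_4\big(\gamma\alpha/4-C/\Gamma\big),$$
which is nonnegative when $\gamma\alpha\Gamma$ is large enough. □

## APPENDIX E
## PROOF OF THEOREM 4

By Lemma 2, it suffices to prove that
$$G\le C\big(1+1/(K\delta)\big). \tag{30}$$
Write $\boldsymbol Q=q\boldsymbol\Pi$ as in (22). The matrix $\boldsymbol\Pi$ is doubly stochastic and invariant under horizontal shifts.

Let $\bar f=f/(1-\delta)$, and represent the coordinates of $z\in\mathbb T$ in $(-L/2,L/2]$. Since $\eta\ge4$,
$$\sum_z\bar f(z)|z|^{3/2}\le C . \tag{31}$$
Fix a user $i$, and write $\imath=\sqrt{-1}$. For $\theta\in(2\pi/L)\mathbb Z\cap(-\pi,\pi]$, define
$$u_n(y)=u_n^\theta(y)=\sum_{j:\,j_2=y}(\boldsymbol\Pi^n)_{ij}\,e^{\imath\theta j_1}.$$
By Parseval's identity and (5),
$$\sum_j\big((\boldsymbol Q^n)_{ij}\big)^2=\frac{q^{2n}}L\sum_\theta\|u_n^\theta\|^2, \tag{32}$$
$$u_{n+1}(y)=(1-\beta)u_n(y)+\beta\sum_z\bar f(z)\,e^{\imath\theta\omega(y)z_1}\,u_n(y-z_2). \tag{33}$$

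The main estimate is that, for $\theta\ne0$, every solution of (33) satisfies
$$\beta\sum_{n\ge0}\|u_n\|^2\le C\Lambda^2\|u_0\|^2,\qquad\Lambda=|\theta|^{-7/8}. \tag{34}$$
Steps 1–4 prove (34), and Step 5 deduces (30).

*Step 1: Energy and drift.* Let $\nabla u(y)=u(y+1)-u(y)$ and $\mathcal E(u)=\|\nabla u\|^2+\theta^2\|u\|^2$. For a complex row vector $U$ on $\mathbb T$,
$$\|U\|^2-\|U\boldsymbol\Pi\|^2=\frac12\sum_{j,k}(\boldsymbol\Pi\boldsymbol\Pi^T)_{jk}\,|U_j-U_k|^2 ,$$
and $(\boldsymbol\Pi\boldsymbol\Pi^T)_{jk}\ge c\beta$ for nearest neighbors $j,k$. Apply this to $U_j=e^{-\imath\theta j_1}u_n(j_2)$. We get $\|u_n\|^2-\|u_{n+1}\|^2\ge c\beta\,\mathcal E(u_n)$. Thus $u_n$ decays geometrically, and
$$\beta\sum_n\mathcal E(u_n)\le C\|u_0\|^2 . \tag{35}$$
This proves (34) when $|\theta|$ exceeds any fixed constant. We now assume that $|\theta|$ is below a small constant. Since $|\theta|\ge2\pi/L$, this forces $L$ to be large.

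Let $v=\sum_zz_1\bar f(z)$. For $0<z_1<L/2$ we have $\bar f(z_1,z_2)\le\bar f(-z_1,z_2)$, and the difference is at least $c$ at $z=(1,0)$. The points with $z_1=L/2$, if any, contribute $O(L^{2-\eta})$. Hence $|v|\asymp1$.

Define $Du(y)=\sum_z\bar f(z)\big(u(y-z_2)-u(y)\big)$. Equation (33) becomes
$$u_{n+1}-u_n=\beta\,(Du_n+\imath\theta v\,\omega u_n+e_n), \tag{36}$$
where, with $t_z=\theta\omega(y)z_1$,
$$e_n(y)=\sum_z\bar f(z)\Big[(e^{\imath t_z}-1-\imath t_z)\,u_n(y)+(e^{\imath t_z}-1)\big(u_n(y-z_2)-u_n(y)\big)\Big].$$
We have $|e^{\imath t}-1-\imath t|\le2|t|^{3/2}$, $|e^{\imath t}-1|\le2|t|^{1/2}$, and $\|u(\cdot-h)-u\|\le|h|\,\|\nabla u\|$. With (31), these give
$$\|e_n\|\le C|\theta|^{1/2}\mathcal E(u_n)^{1/2}. \tag{37}$$

*Step 2: Blocks with opposite drift.* Choose $\ell=4^r$ with $\ell\le|\theta|^{-1/2}<4\ell$, and put $R=8^r=\ell^{3/2}$. Then $r\ge4$ and $R\le L$. Partition the rows into windows that start at multiples of $R$ and have lengths in $[R,2R)$. In each window, call the first $\ell$ rows block $0$ and the next $\ell$ rows block $1$.

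Consider the factors of (14) on these two blocks.

- For $r'>r$, the factor $\omega_{r'}$ is constant on their union.
- The factor $\omega_r$ equals $+1$ on block $0$ and $-1$ on block $1$.
- For $4\le r'<r$, the factor $\omega_{r'}$ equals $-1$ on a fraction $2^{-r'}$ of either block if $8^{r'}\le\ell$. Otherwise the fraction is at most $4^{r'-r}$.

The fractions in the last item sum to at most $1/8+1/3=11/24$. The averages of $\omega$ over the two blocks therefore have opposite signs and magnitudes at least $1/12$.

Let $\Omega_0$ and $\Omega_1$ be the diagonal matrices of these averages, indexed by windows. Then $\Theta=\Omega_1-\Omega_0$ satisfies $\|\Theta^{-1}\|\le6$.

*Step 3: Evolution of the block averages.* For $b\in\{0,1\}$, let $A_bu$ be the vector of the averages of $u$ over the blocks $b$, multiplied by $\sqrt R$. Then $\|A_b\|\le\sqrt{R/\ell}=\ell^{1/4}$.

Within a window, $u$ varies by at most $\sqrt{2R}$ times the norm of $\nabla u$ on that window. Summing over windows gives
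$$\|A_1u-A_0u\|+\|A_b(\omega u)-\Omega_bA_bu\|\le CR\|\nabla u\|, \tag{38}$$
$$\|u\|\le C\|A_0u\|+CR\|\nabla u\| . \tag{39}$$

Next we bound $A_bDu$. Let $\Phi=A_b^*\phi$ for a unit vector $\phi$. This function is constant on each block $b$ and zero elsewhere, and the blocks are more than $\ell$ apart. Hence, for every shift $h$,
$$\|\Phi(\cdot-h)-\Phi\|\le C(|h|/\ell)^{1/2}\,\ell^{1/4}.$$
Since $\bar f$ is even in $z_2$,
$$\langle\Phi,Du\rangle=-\frac12\sum_z\bar f(z)\,\big\langle\Phi(\cdot-z_2)-\Phi,\ u(\cdot-z_2)-u\big\rangle .$$
By (31), it follows that
$$\|A_bDu\|\le C\ell^{-1/4}\|\nabla u\| . \tag{40}$$

Put $\varepsilon_n=\Lambda\,\mathcal E(u_n)^{1/2}$. Each of $\ell^{-1/4}$, $\ell^{1/4}|\theta|^{1/2}$, and $|\theta|R$ is at most $C|\theta|^{1/8}=C|\theta|\Lambda$. Applying $A_b$ to (36) and using (37), (38), and (40), we obtain
$$\big\|A_bu_{n+1}-A_bu_n-\imath\beta\theta v\,\Omega_bA_bu_n\big\|\le C\beta|\theta|\,\varepsilon_n . \tag{41}$$

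*Step 4: Proof of (34).* Let $X_n=A_0u_n$ and $Y_n=A_1u_n-A_0u_n$. Since $R\le\Lambda$, (38) gives $\|Y_n\|\le C\varepsilon_n$. From (41),
$$\|X_{n+1}-X_n\|\le C\beta|\theta|\,(\|X_n\|+\varepsilon_n), \tag{42}$$
$$\big\|\Theta^{-1}(Y_{n+1}-Y_n)-\imath\beta\theta v\,X_n\big\|\le C\beta|\theta|\,\varepsilon_n . \tag{43}$$

Take the inner product of the vector in (43) with $X_n$, and sum over $n$. All sums converge by Step 1. Summation by parts gives
$$\sum_n\langle\Theta^{-1}(Y_{n+1}-Y_n),X_n\rangle=-\langle\Theta^{-1}Y_0,X_0\rangle-\sum_n\langle\Theta^{-1}Y_{n+1},X_{n+1}-X_n\rangle .$$
Using (42) and $|v|\ge c$, we conclude that
$$\beta\sum_n\|X_n\|^2\le\frac{C\|X_0\|\,\|Y_0\|}{|\theta|}+C\beta\sum_n(\varepsilon_n+\varepsilon_{n+1})(\|X_n\|+\varepsilon_n).$$

The first term is at most $C\ell^{1/2}|\theta|^{-1}\|u_0\|^2\le C\Lambda^2\|u_0\|^2$. The second is at most
$$\tfrac12\,\beta\sum_n\|X_n\|^2+C\beta\sum_n\varepsilon_n^2 ,$$
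and $\beta\sum_n\varepsilon_n^2\le C\Lambda^2\|u_0\|^2$ by (35). Thus $\beta\sum_n\|X_n\|^2\le C\Lambda^2\|u_0\|^2$. Together with (39) and (35), this proves (34).

*Step 5: Summation over frequencies.* Return to the solutions $u_n^\theta$ in (32). They satisfy $|u_n^\theta|\le u_n^0$ pointwise. The function $u_n^0$ is the law of a symmetric walk on $\mathbb Z/L\mathbb Z$. This walk holds with probability at least $1/2$ and moves to each neighbor with probability at least $c\beta$. Its Fourier expansion gives
$$\|u_n^0\|^2\le\frac1L\sum_\vartheta e^{-c\beta n\vartheta^2}\le\frac1L+\frac C{\sqrt{1+\beta n}}, \tag{44}$$
where $\vartheta$ ranges over the same frequencies as $\theta$.

Let $\theta\ne0$ and $n_0=\lceil\Lambda^2/\beta\rceil$. Use (44) for $n\le n_0$, and apply (34) from time $n_0$ onward. Since $\Lambda\le L$,
$$\beta\sum_n\|u_n^\theta\|^2\le C\Big(\Lambda+\frac{\Lambda^2}L\Big)+C\Lambda^2\Big(\frac1L+\frac1\Lambda\Big)\le C|\theta|^{-7/8}.$$
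For $\theta=0$, the first bound in (44) gives
$$\beta\sum_nq^{2n}\|u_n^0\|^2\le\frac C{L\delta}+\frac CL\sum_{\vartheta\ne0}\vartheta^{-2}\le\frac C{L\delta}+CL .$$

Substitute these bounds into (32), and recall that $\alpha\le2\beta$. The bounds do not depend on $i$, so
$$G\le\frac CL\Big(\frac1{L\delta}+L+\sum_{\theta\ne0}|\theta|^{-7/8}\Big)\le C\Big(1+\frac1{K\delta}\Big).$$
This is (30). □
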